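# Pricing from Samples at Almost Any Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Mansour and Roughgarden showed that about $\epsilon^{-3/2}$ samples from a monotone hazard rate distribution suffice to find a near-optimal price, although estimating its revenue takes $\epsilon^{-2}$. For arbitrary bounded distributions, pricing takes $\epsilon^{-2}$ samples too. These results fix the seller's production cost at zero. We ask what happens at a typical cost.

For one good, no shape assumption is needed. If values lie in $[1,H]$ and the cost has density at most $1/\sigma$, the sample complexity is $\Theta(\min\{H\epsilon^{-2},\ \sigma^{-1/2}(H/\epsilon)^{3/2}\})$. Moreover, every bounded distribution is priced at the fast rate for almost every cost.

For several goods, we characterize when the fast rate survives. Take any class of valuations that includes the buyers interested in only one good. At typical costs, learning item prices takes $\Theta(\epsilon^{-3/2})$ samples if every valuation in the class is gross substitutes, and $\Theta(\epsilon^{-2})$ otherwise.

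## 1 Introduction

We consider a seller who produces a good at a known cost $c$ and posts a price $p$. A buyer with value $v\ge p$ purchases, and the seller earns $p-c$. As in the model of Cole and Roughgarden [6], the seller knows the distribution $D$ of $v$ only through $m$ independent samples.

For $c=0$, Huang, Mansour and Roughgarden [12] found that choosing a price can be easier than estimating what it earns. If $D$ has a monotone hazard rate (MHR), then $\tilde\Theta(\epsilon^{-3/2})$ samples give a $(1-\epsilon)$-approximation, while estimation needs $\Omega(\epsilon^{-2})$. The phenomenon looks fragile. The exponent returns to 2 for general bounded distributions [12], for bounded regular distributions [7], and for quasi-MHR distributions [13].

Each of these lower bounds is tuned to one value of the cost. The hard instance for bounded support in [12], for example, has two distant prices with nearly equal revenue, and a small change in cost makes one of them the clear winner. Costs vary across sellers and over time, often for reasons unrelated to demand. This raises two questions. *Can one distribution be hard to price at most costs? If not, in which markets is pricing typically easier than estimation?*

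### 1.1 Our Results

Call a random cost *$\sigma$-smooth* if its density is at most $1/\sigma$. An example is any fixed cost plus uniform noise of width $\sigma$. An adversary chooses $D$, the cost is then drawn, and the seller sees the cost and the samples. The benchmark is the optimal profit at the realized cost. For one good, this is the zero-cost problem with $D$ translated by $-c$, so $D$ keeps all its atoms and irregularities. Table 1 lists our bounds.

| | Upper bound | Lower bound |
|---|---|---|
| One good, support in $[1,H]$ | $O(\sigma^{-1/2}H^{3/2}\epsilon^{-3/2})$ (Thm. 3.1) | $\Omega(\sigma^{-1/2}H^{3/2}\epsilon^{-3/2})$ (Thm. 4.3) |
| $d$ goods, gross substitutes | $O(d^4\log(2d)\,\sigma^{-1/2}\epsilon^{-3/2})$ (Thm. 3.4) | $\Omega(d\,\sigma^{-1/2}\epsilon^{-3/2})$ (Thm. 4.4) |
| Single-good buyers and one valuation $w$ that is not gross substitutes | $O_d(\epsilon^{-2})$ (standard) | $\Omega_w(\epsilon^{-2})$ (Thm. 4.5) |

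*Table 1: Sample complexity under $\sigma$-smooth costs, for small $\sigma$. The error is relative in the first row, where $\epsilon\le\sigma/H$. It is additive in the other rows, where $\epsilon\le\sigma$. At a worst-case cost, the exponent is 2 in every row.*

For one good, we determine the sample complexity up to a universal constant in all three parameters. The upper bound is attained by maximizing empirical profit, which requires no knowledge of $\sigma$.

Our main result concerns item prices for $d$ goods, with arbitrarily correlated values. A *single-good buyer* has a valuation of the form $v(X)=u\cdot\mathbf 1[j\in X]$.

**Theorem 1.1.** *Let $\mathcal V$ be any class of valuations on $d$ goods that contains all single-good buyers. Fix a sufficiently small $\sigma>0$. As $\epsilon\to0$, the sample complexity of item pricing for $\mathcal V$ under $\sigma$-smooth costs is*

- *$\Theta(\epsilon^{-3/2})$ if every valuation in $\mathcal V$ is gross substitutes, and*
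- *$\Theta(\epsilon^{-2})$ otherwise.*

Estimating the optimal profit still takes $\Omega(\epsilon^{-2})$ samples under smooth costs. To see this, take one good whose cost is at most $1/2$ and whose value is $3/4$ or $0$ according to a coin of unknown bias. Gross substitutes is therefore the largest domain containing the single-good buyers on which pricing is typically easier than estimation.

The upper bound also has a form with no random cost. For every distribution over gross substitutes valuations and almost every cost vector, the empirical prices lose $O(m^{-2/3})$ in expected profit (Corollary 3.9).

Our results concern samples and not running time. We do not determine the optimal power of $d$.

### 1.2 A Few Technical Highlights

First, the MHR condition is itself a statement about costs. In [12] it is written as $\phi'\ge1$, where $\phi$ is the virtual valuation function. The monopoly price at cost $c$ is $\phi^{-1}(c)$. So MHR says that the *pass-through rate*, the derivative of the monopoly price with respect to cost, is at most one [4, 22]. We show that a bound on pass-through around the actual cost is all that the fast rate needs. For every bounded distribution the monopoly price is a bounded monotone function of the cost, so pass-through is always bounded on average.

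Second, with several goods a random cost only forces near-optimal price vectors to sell nearly the same *total quantities*. Sampling noise depends on what *individual buyers* pay. Gross substitutes closes this gap in two steps. Individual substitutions cannot cancel in the aggregate, so similar quantities imply that few buyers change bundles. A buyer who keeps her bundle at two price vectors also keeps it at their coordinatewise maximum. Her two payments must then be close on average, since otherwise the maximum would beat the optimum.

Third, every failure of gross substitutes creates a tie that costs cannot break. Suppose a buyer takes two goods together once their total price falls slightly. The seller should discount the good with fewer other customers. Either discount leads to exactly the same sales, so costs cancel from the comparison, and the seller is left estimating the bias of a coin.

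### 1.3 Further Related Work

The closest work is [12]. We use its insight that the errors at competing prices are correlated, and its reduction from pricing to classification. Jin, Tang, Wang and Zhang [13] removed the logarithm from its MHR bound. Dai, Lin and Slivkins [7] obtained the exponent $3/2$ under a curvature assumption. They also gave instance-dependent bounds in terms of the width of the set of near-optimal prices, and Lemma 3.2 is a version of their variance estimate.

Hanneke, Kalavasis, Moran and Velegkas [11] study rates whose constants may depend on $D$. For bounded support and zero cost, they show that no fixed rate in $o(m^{-1/2})$ is achievable for all $D$. Corollary 3.9 shows that, for each $D$, rates slower than $m^{-2/3}$ are confined to a null set of costs.

For several goods, Morgenstern and Roughgarden [17] and Balcan, Sandholm and Vitercik [2] bound the pseudo-dimension of item pricing, the latter with production costs. Teng and Wang [20] treat a unit-demand buyer with independent values. All of these bounds have exponent 2. Gross substitutes was introduced by Kelso and Crawford [14]. Theorem 1.1 is modeled on the maximal domain theorem of Gul and Stacchetti [10] for Walrasian equilibrium. The facts about demand regions that we use belong to this theory (see also [1]), and we prove them in the forms we need.

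Our model is a smoothed analysis in the sense of Spielman and Teng [19]. The smoothed analyses of auctions in [9, 18] perturb the buyers' values and address other questions. That a generic linear perturbation isolates an optimum is a familiar principle in discrete [3] and continuous [8] optimization. The passage from variance bounds to fast rates is also standard [15, 16].

## 2 Preliminaries

**One good.** The distribution $D$ is supported in $[1,H]$, and $c\in[0,1/2]$. Let $q(p)=\Pr[v\ge p]$. Price $p$ earns $f_p(v)=(p-c)\mathbf 1[v\ge p]$. The set $Q_c=[1,H]$ contains an optimal price.

**Several goods.** A valuation is a monotone function $v:2^{[d]}\to[0,1)$ with $v(\emptyset)=0$. Prices and costs lie in $[0,1]^d$, and we write $p(X)=\sum_{j\in X}p_j$. A bundle is *demanded* at $p$ if it maximizes the utility $v(X)-p(X)$. Ties favor the seller, so $p$ earns
$$f_p(v)=\max\{(p-c)(X): X\text{ is demanded at }p\}.$$

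A valuation is *gross substitutes* if, whenever $0\le p\le p'$ and $X$ is demanded at $p$, some bundle demanded at $p'$ contains $\{j\in X:p_j=p'_j\}$. Unit-demand and additive valuations are examples. For such valuations, raising every below-cost price to cost cannot reduce $f_p(v)$, because the goods with nonnegative margins can be kept. So $Q_c=\prod_j[c_j,1]$ contains an optimal price vector, and $0\le f_p\le1$ for $p\in Q_c$.

A *swap* changes $X$ to $X-j+k$, where $j\in X\cup\{0\}$, $k\in\{0,\dots,d\}\setminus X$ and $j\ne k$. The index $0$ stands for no good, and its price is always $p_0=0$.

**Lemma 2.1** (Gul and Stacchetti [10, Theorem 1]). *A valuation is gross substitutes if and only if, at all nonnegative prices, every bundle that is not demanded is strictly improved by some swap.*

**Regret.** In both settings, let $\pi_c(p)=\mathbf E f_p(v)$ and $\Pi(c)=\max_p\pi_c(p)$. The *regret* of $p$ is $\Pi(c)-\pi_c(p)$. Its *relative regret* is the regret divided by $\Pi(c)$. Let $N_c(r)$ be the set of prices in $Q_c$ with regret at most $r$, and let $p^*\in Q_c$ be optimal. Since $\pi_c$ is upper semicontinuous on $Q_c$, the optimum exists and $N_c(r)$ is compact.

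For $0<\sigma\le1$, a random cost is *$\sigma$-smooth* if each coordinate has density at most $1/\sigma$ conditional on the others. It is independent of the samples. The *sample complexity* of a class is the least $m$ for which some strategy has expected regret at most $\epsilon$, for every distribution in the class and every $\sigma$-smooth cost. In the one-good setting we use relative regret. The *empirical price* maximizes $\sum_{i\le m}f_p(v_i)$ over $Q_c$.

**Localization.** For fixed $c$, the class $\{f_p\}$ has pseudo-dimension $O(d^2)$, and $O(1)$ in the one-good setting (cf. [2, 17]). Indeed, the outcomes of $n$ tests $f_p(v_i)>t_i$ are determined by the signs of $O(n4^d)$ affine functions of $p$. There are only $(O(n4^d))^d$ such sign patterns. Subtracting $f_{p^*}$ from every function preserves the pseudo-dimension.

**Lemma 2.2** ([5, 21]). *Let $\mathcal G$ have pseudo-dimension at most $V$, where $V\ge1$. Suppose that $|g|\le G\le B$ and $\mathbf Eg^2\le s$ for all $g\in\mathcal G$, and that $\mathbf EG^2\le\kappa s$ with $\kappa\ge1$. Put $L=V\log(2\kappa)$. Then*
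$$\mathbf E\sup_{g\in\mathcal G}\Big|\frac1m\sum_{i\le m}g(v_i)-\mathbf Eg\Big|^2=O\Big(\frac{Ls}{m}+\frac{B^2L^2}{m^2}\Big).$$

The first-moment version is [5, Corollary 5.1], applied with the covering bound of [21, Theorem 2.6.7]. The Hoffmann-Jørgensen inequality [21, Proposition A.1.6] gives the second moment. Our classes are jointly Borel in $(p,v)$ and indexed by compact sets, which gives the measurability these inequalities need.

Appendix A derives the following consequence.

**Lemma 2.3.** *Suppose that, for every $c$, the class $\{f_p:p\in Q_c\}$ takes values in $[0,B]$ and has pseudo-dimension at most $V$. Suppose that, for all $c$ and $r>0$, the class $\{f_p-f_{p^*}:p\in N_c(r)\}$ satisfies the hypotheses of Lemma 2.2 with a fixed $\kappa$ and with $s=s(c,r)$. If $\mathbf E_c\,s(c,r)\le A\sqrt r$ for all $r>0$, then the empirical price has expected regret*
$$O\big((AL/m)^{2/3}+BL/m\big).$$

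If $\Pi(c)\le R$ for all $c$, it is enough to check the hypotheses for $r\le R$, since $N_c(r)=Q_c$ for $r\ge R$.

## 3 Upper Bounds

### 3.1 One-Good Upper Bound

**Theorem 3.1.** *For every distribution on $[1,H]$ and every $\sigma$-smooth cost in $[0,1/2]$, the empirical price has expected relative regret at most $\epsilon$ with*
$$m=O\big(\min\{H\epsilon^{-2},\ \sigma^{-1/2}(H/\epsilon)^{3/2}\}\big)$$
*samples.*

The proof uses two lemmas. The first bounds the sampling noise by the width of $N_c(r)$. The second bounds that width by pass-through.

**Lemma 3.2.** *Let $W=\max N_c(r)-\min N_c(r)$. There is a function $G\le H$ with $|f_p-f_{p^*}|\le G$ for all $p\in N_c(r)$ and $\mathbf EG^2\le Hr+3W\Pi(c)$.*

*Proof.* Let $a=\min N_c(r)$ and $b=\max N_c(r)$. The function
$$G(v)=(v-c)\mathbf 1[a\le v<b]+W\mathbf 1[v\ge b]$$
dominates all the differences. Integration by parts gives
$$\mathbf E\big[(v-c)^2\mathbf 1[a\le v<b]\big]=(a-c)\pi_c(a)-(b-c)\pi_c(b)+2\int_a^b\pi_c(t)\,dt.$$
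The first two terms sum to at most $(a-c)(\pi_c(a)-\pi_c(b))\le Hr$. The last is at most $2W\Pi(c)$. Finally, $W^2q(b)\le W\pi_c(b)\le W\Pi(c)$. ∎

For every real $t$, let $p^*(t)$ be the largest maximizer of $(p-t)q(p)$ over $[1,H]$. Then $p^*(t)\ge\min\{t,H\}$. The function $p^*(t)$ is nondecreasing: a higher price sells less often, so a rise in cost hurts it less.

**Lemma 3.3.** *For $0<h\le H$ and $p\in N_c(r)$,*
$$p^*(c-h)-\frac{2H^2r}{h\,\Pi(c)}\ \le\ p\ \le\ p^*(c+h)+\frac{2H^2r}{h\,\Pi(c)}.$$

*Proof.* There are two cases to consider: $t=c-h$ with $p<p^*(t)$, and $t=c+h$ with $p>p^*(t)$. Write $\tilde p=p^*(t)$. In both cases $p>t$, $\tilde p\ge t$, and $(t-c)(p-\tilde p)=h|p-\tilde p|$.

Optimality of $\tilde p$ at cost $t$ gives $q(p)\le q(\tilde p)(\tilde p-t)/(p-t)$. Since $\pi_c(\tilde p)\le\Pi(c)$,
$$\frac{\pi_c(p)}{\Pi(c)}\le\frac{(p-c)(\tilde p-t)}{(\tilde p-c)(p-t)}=1-\frac{h|p-\tilde p|}{(\tilde p-c)(p-t)}\le1-\frac{h|p-\tilde p|}{2H^2}.$$
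The left side is at least $1-r/\Pi(c)$, and the claim follows. ∎

*Proof of Theorem 3.1.* Let $R=\Pi(0)\ge1$. Prices are at least $1$ and $c\le1/2$, so $R/2\le\Pi(c)\le R$.

For $r\le R$, put $h=\sqrt{H\sigma r/R}\le H$. By Lemmas 3.2 and 3.3, we may use Lemma 2.3 with $B=H$, $\kappa=1$ and
$$s(c,r)=Hr+3R\big(p^*(c+h)-p^*(c-h)\big)+12H^2r/h.$$
Because $p^*(\cdot)$ is monotone with values in $[1,H]$,
$$\mathbf E_c\big[p^*(c+h)-p^*(c-h)\big]\le\frac1\sigma\int_{\mathbb R}\big(p^*(t+h)-p^*(t-h)\big)\,dt\le\frac{2hH}{\sigma}.$$
Hence $\mathbf E_c\,s(c,r)\le19\sqrt{H^3Rr/\sigma}$, and the expected regret is $O(H(R/\sigma)^{1/3}m^{-2/3}+H/m)$. Dividing by $R/2$ bounds the expected relative regret by $O(H\sigma^{-1/3}m^{-2/3})$. This gives the second term of the minimum.

For the first term, apply Lemma 2.2 to all of $Q_c$ with $G(v)=v-c$. We have
$$\mathbf EG^2=\int_0^H2u\,q(c+u)\,du\le2H\Pi(c).$$
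The regret of the empirical price is at most the supremum in that lemma. So the expected relative regret is $O(\sqrt{H/m}+H/m)$ at every cost. ∎

### 3.2 Gross Substitutes Upper Bound

**Theorem 3.4.** *For every distribution over gross substitutes valuations and every $\sigma$-smooth cost, the empirical prices have expected regret at most $\epsilon$ with $m=O(d^4\log(2d)\,\sigma^{-1/2}\epsilon^{-3/2})$ samples.*

We first make the buyer's choice single-valued. Fix $c$ and let $z_j=2^j$. Among the most profitable bundles that $v$ demands at $p$, let $X_v(p)$ be the one that minimizes $z(X)$. Equivalently, $X_v(p)$ is the unique bundle demanded at
$$p^{(\nu)}=(1-\nu)p+\nu c+\nu^2z$$
for all sufficiently small $\nu>0$. This perturbation multiplies the difference of any two price vectors by $1-\nu$.

Let $q(p)$ be the vector of quantities sold, so $q_j(p)=\Pr[j\in X_v(p)]$. Our first lemma says that near-optimal prices sell similar quantities. The formula defining $\Pi(c)$ makes sense for all $c\in\mathbb R^d$, so we may set
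$$S_j(c,h)=\Pi(c+he_j)-2\Pi(c)+\Pi(c-he_j).$$

**Lemma 3.5.** *For all $h>0$ and $p,p'\in N_c(r)$,*
$$|q_j(p)-q_j(p')|\le\frac{2r+S_j(c,h)}{h}.$$
*If $c$ is $\sigma$-smooth, then $\mathbf E_cS_j(c,h)\le h^2/\sigma$.*

*Proof.* Posting $p$ at cost $c\pm he_j$ earns at least $\pi_c(p)\mp hq_j(p)$. Therefore
$$\Pi(c)-\Pi(c+he_j)-r\ \le\ hq_j(p)\ \le\ \Pi(c-he_j)-\Pi(c)+r.$$
The same bounds hold for $p'$, which proves the first claim.

Now fix the other coordinates of $c$. As a function of $c_j$, $\Pi$ is convex with slopes in $[-1,0]$. Its second derivative is thus a nonnegative measure $\Lambda$ of mass at most one, and
$$S_j(c,h)=\int(h-|t-c_j|)_+\,\Lambda(dt).$$
This is nonnegative, and its integral over $c_j\in\mathbb R$ is at most $h^2$. The density bound gives the second claim. ∎

Next we pass from quantities to individual choices.

**Lemma 3.6.** *For all $p,p'$, we have $\Pr[X_v(p)\ne X_v(p')]\le d\,\|q(p)-q(p')\|_1$.*

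*Proof.* Let $\Delta=p'-p$, with $\Delta_0=0$. Rank the goods by their price change:
$$\rho_j=\#\{i:\Delta_i<\Delta_j\}-\#\{i:\Delta_i<0\},$$
where $i$ ranges over $\{0,\dots,d\}$. Then $\rho_0=0$ and $|\rho_j|\le d$. Also, $\Delta_k<\Delta_j$ implies $\rho_k\le\rho_j-1$.

Fix $v$ and a small $\nu$. Move the prices linearly from $p^{(\nu)}$ to $p'^{(\nu)}$ during the time interval $[0,1]$. Suppose that $X$ is demanded at some time, and that the last such time is $t<1$. By Lemma 2.1, and since there are finitely many swaps, one swap $Y=X-j+k$ strictly improves on $X$ at a sequence of times decreasing to $t$.

The utility of $Y$ minus that of $X$ is affine in time, and it is nonpositive at $t$. It must therefore vanish at $t$ and have positive slope. So $Y$ is demanded at time $t$ and $\Delta_k<\Delta_j$. In particular, $\rho(Y)\le\rho(X)-1$.

Start from $X_v(p)$ and repeat this step. Since $\rho$ decreases, the process stops. It stops at a bundle demanded at time $1$, which is $X_v(p')$. Hence
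$$\mathbf 1[X_v(p)\ne X_v(p')]\le\rho(X_v(p))-\rho(X_v(p')).$$
The expectation of the right side is $\sum_j\rho_j(q_j(p)-q_j(p'))$. ∎

Let $N\subseteq Q_c$ be nonempty and compact, and let $\bar p\in Q_c$ be its coordinatewise maximum. For distinct $j,k\in\{0,\dots,d\}$, let $p^{jk}$ maximize $p_j-p_k$ over $N$.

**Lemma 3.7.** *If $X_v(p^{jk})=X$ for all $j\ne k$, then $X_v(p)=X$ for all $p\in N\cup\{\bar p\}$.*

*Proof.* Every $p\in N\cup\{\bar p\}$ satisfies $p_j-p_k\le p^{jk}_j-p^{jk}_k$. For $\bar p$, this follows by comparison with a point of $N$ that maximizes coordinate $j$.

For small $\nu$, the swap from $X$ to $X-j+k$ strictly lowers utility at $(p^{jk})^{(\nu)}$. By the inequality above, it does so at $p^{(\nu)}$ as well. Lemma 2.1 shows that $X$ is demanded at $p^{(\nu)}$ for all small $\nu$, so $X=X_v(p)$. ∎

We can now pass from choices to payments.

**Lemma 3.8.** *Suppose that $\Pr[X_v(p)\ne X_v(p')]\le\mu$ for all $p,p'\in N_c(r)$. Then $\{f_p-f_{p^*}:p\in N_c(r)\}$ satisfies the hypotheses of Lemma 2.2 with $B=1$, $s=3(r+\mu)$ and $\kappa=2d^3$.*

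*Proof.* Let $N\subseteq N_c(r)$ be nonempty and compact. Let $T$ be the event that $X_v$ is constant on $N$, and let $u=\Pr[T^c]$. On $T$, Lemma 3.7 shows that the buyer takes the same bundle at $\bar p$. So $f_{\bar p}\ge f_p$ on $T$ for each $p\in N$. Profits lie in $[0,1]$ and $\pi_c(\bar p)\le\Pi(c)$, so for each $p\in N$,
$$\mathbf E\big[\mathbf 1_T(f_{\bar p}-f_p)\big]\le\pi_c(\bar p)-\pi_c(p)+u\le r+u.\tag{1}$$

First take $N=\{p,p^*\}$. Then $u\le\mu$, and
$$|f_p-f_{p^*}|\le\mathbf 1_{T^c}+\mathbf 1_T(f_{\bar p}-f_p)+\mathbf 1_T(f_{\bar p}-f_{p^*}).$$
By (1), $\mathbf E(f_p-f_{p^*})^2\le\mathbf E|f_p-f_{p^*}|\le3(r+\mu)$.

Next take $N=N_c(r)$. Lemma 3.7 and a union bound give $u\le d(d+1)\mu$. Note that $p^{0j}$ minimizes coordinate $j$ over $N$. On $T$, with $X$ the common bundle, every $p\in N$ therefore satisfies
$$|f_p-f_{p^*}|\le\sum_{j\in X}(\bar p_j-p^{0j}_j)\le\sum_{j=1}^d(f_{\bar p}-f_{p^{0j}}).$$
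Let $G$ be the minimum of $1$ and the last sum on $T$, and let $G=1$ off $T$. By (1),
$$\mathbf EG^2\le\mathbf EG\le u+d(r+u)\le4d^3(r+\mu).\qquad∎$$

*Proof of Theorem 3.4.* For $r\le1$, take $h=\sqrt{\sigma r}$. By Lemmas 3.5 and 3.6, Lemma 3.8 applies with
$$\mu=\frac dh\sum_{j=1}^d\big(2r+S_j(c,h)\big).\tag{2}$$
Lemma 3.5 gives $\mathbf E_c\,\mu\le3d^2\sqrt{r/\sigma}$. So Lemma 2.3 applies with $A=12d^2\sigma^{-1/2}$, $B=1$ and $L=O(d^2\log(2d))$. It gives expected regret at most $\epsilon$ with $m=O(AL\epsilon^{-3/2})$ samples. ∎

**Corollary 3.9.** *Fix a distribution $D$ over gross substitutes valuations. For Lebesgue-almost every $c\in[0,1]^d$, there is a constant $K(D,c)$ such that the empirical prices have expected regret at most $K(D,c)\,m^{-2/3}$ for all $m$.*

*Proof.* A convex function of one variable is twice differentiable almost everywhere, and $S_j(c,h)\le h$ always holds. By Fubini's theorem, $\max_j\sup_{h>0}S_j(c,h)/h^2$ is finite for almost every $c$. For such a cost, (2) with $h=\sqrt r$ gives $\mu=O_{D,c}(\sqrt r)$. Now apply Lemmas 3.8 and 2.3 with this deterministic cost. ∎

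After rescaling, the case $d=1$ covers every bounded distribution of values for one good.

## 4 Lower Bounds

The bounds below hold for all strategies, including randomized ones that know the cost distribution.

### 4.1 Lower Bound Framework: One Test for Each Cost

At a fixed cost we use the reduction of [12] from pricing to classification. Here a *loss* is any nonnegative function of the price and the distribution, such as regret or relative regret.

**Lemma 4.1.** *Suppose that no price has loss less than $\xi$ under both $D$ and $D'$, and that $m\,D_{KL}(D\|D')\le1/2$. Then the expected losses of any $m$-sample strategy under $D$ and $D'$ have average at least $\xi/4$.*

*Proof.* By Pinsker's inequality, the two distributions of the output have statistical distance at most $1/2$. So the two probabilities of a loss of at least $\xi$ sum to at least $1/2$. ∎

For one good, we need a single family that contains a hard pair for every cost in an interval. We obtain it by placing independent ripples on a demand curve with high pass-through.

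**Lemma 4.2.** *Let $0<\beta\le1/2$, $0<\sigma_0\le1/8$, $0<\eta\le10^{-4}$ and $0\le v_0\le\beta/4$. There is a finite family of distributions on $\{v_0\}\cup[1,2]$ with the following property. For every $c\in[0,\sigma_0]$, each member has optimal profit at least $\beta/2$, and the family splits into pairs $\{D,D'\}$ such that*

1. *no price has relative regret less than $\eta/2$ under both $D$ and $D'$;*
2. *$D_{KL}(D\|D')=O\big(\beta(\eta^2+\sigma_0^{1/2}\eta^{3/2})\big)$.*

*Proof.* Let $k=\lceil\sqrt{2\sigma_0/\eta}\,\rceil$ and $\alpha=\eta k^2/2$. Then $\sigma_0\le\alpha\le1/2$ and $\eta k=\sqrt{2\alpha\eta}\le1/100$. Start from the demand curve on $[1,2]$ with virtual value $\alpha(p-1)$, namely
$$q_0(p)=\exp\Big(-\int_1^p\frac{dt}{t-\alpha(t-1)}\Big).$$
The denominator lies in $[1,2]$, so $q_0\ge1/e$ and $-q_0'\ge1/(2e)$.

*The family.* Let $p_i=1+i/(2k)$ for $1\le i\le2k$. The points $p_{2j-1}$ and $p_{2j}$ lie in the block $I_j=[1+(j-1)/k,\,1+j/k]$. For $\theta\in\{-1,1\}^k$, give them the signs $b_{2j-1}=\theta_j$ and $b_{2j}=-\theta_j$. Define $D_\theta$ on $\{v_0,p_1,\dots,p_{2k}\}$ by
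$$\Pr[v\ge p_i]=\beta q_0(p_i)e^{\eta b_i}.$$
Without the factors $e^{\eta b_i}$, each atom would have mass at least $\beta/(11k)$. These factors change each mass by at most $4\beta\eta\le\beta/(25k)$. So $D_\theta$ is a distribution, and all its masses are at least $\beta/(20k)$.

*Near-optimal prices.* Fix $c$. Let $y=1+c/\alpha\in[1,2]$ and $\ell(p)=\ln(\beta(p-c)q_0(p))$. Then
$$\ell'(p)=\frac{\alpha(y-p)}{(p-c)(p-\alpha(p-1))},$$
with denominator in $[1/2,4]$. Integrating, we get
$$\frac{\eta k^2}{16}(p-y)^2\le\ell(y)-\ell(p)\le\frac{\eta k^2}{2}(p-y)^2.\tag{3}$$
Under $D_\theta$, the price $p_i$ earns $e^{\ell(p_i)+\eta b_i}$. A block containing $y$ supplies a point of sign $+1$ within distance $1/k$ of $y$. By (3), the optimal profit is thus at least $e^{\ell(y)}\ge e^{\ell(1)}\ge\beta/2$.

Consider a price with relative regret less than $\eta/2$. It earns more than $e^{\ell(y)-\eta}>\beta/4$. Rounding it up to the nearest atom does not reduce its profit. That atom cannot be $v_0$, so it is some $p_i$ with
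$$\ell(p_i)+\eta b_i>\ell(y)-\eta.$$
This forces $b_i=+1$. By (3), it also forces $|p_i-y|<6/k$.

*The pairing.* At most 13 blocks meet $(y-6/k,\,y+6/k)$. Pair $\theta$ with the vector $\theta'$ obtained by flipping its signs on these blocks. No point of that interval has sign $+1$ under both vectors, which proves property 1.

The distributions $D_\theta$ and $D_{\theta'}$ differ on at most 52 atoms, by at most $8\beta\eta$ on each. Bounding the KL divergence by the $\chi^2$ divergence gives
$$D_{KL}(D_\theta\|D_{\theta'})\le52\,(8\beta\eta)^2\cdot\frac{20k}{\beta}=O(\beta k\eta^2).$$
Property 2 follows from $k\le1+\sqrt{2\sigma_0/\eta}$. ∎

### 4.2 Applications

**One-Good Lower Bound.** Theorem 3.1 is tight, already for a uniform cost.

**Theorem 4.3.** *Let $H\ge16$, $\sigma\le1/2$ and $\epsilon\le10^{-5}$, and let $c$ be uniform on $[0,\sigma]$. A strategy with expected relative regret at most $\epsilon$ for all distributions on $[1,H]$ needs*
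$$\Omega\big(\min\{H\epsilon^{-2},\ \sigma^{-1/2}(H/\epsilon)^{3/2}\}\big)$$
*samples.*

*Proof.* Apply Lemma 4.2 with $\beta=8/H$, $v_0=2/H$, $\sigma_0=2\sigma/H$ and $\eta=9\epsilon$. Multiply all values and costs by $H/2$. The values now lie in $[1,H]$ and the costs in $[0,\sigma]$.

Suppose that $m$ is below a sufficiently small constant times the stated bound. Then Lemma 4.1 applies to every pair at every cost. So at each cost, the expected relative regret averaged over the family is at least $\eta/8>\epsilon$. The family does not depend on the cost. Averaging over $c$ therefore yields one member with expected relative regret greater than $\epsilon$. ∎

**Gross Substitutes Lower Bound.** Placing $d$ copies of the family side by side multiplies the bound by $d$.

**Theorem 4.4.** *Let $\sigma\le1/32$ and $\epsilon\le10^{-7}$, and let $c$ be uniform on $[0,\sigma]^d$. A strategy with expected regret at most $\epsilon$ for all distributions over single-good buyers needs $\Omega(d\min\{\epsilon^{-2},\ \sigma^{-1/2}\epsilon^{-3/2}\})$ samples.*

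*Proof.* Apply Lemma 4.2 with $\beta=1/2$, $v_0=0$, $\sigma_0=4\sigma$ and $\eta=129\epsilon$. Divide all values and costs by $4$. Choose members $D^1,\dots,D^d$ of the family independently and uniformly. A buyer wants a uniformly random good $j$, and her value for it is drawn from $D^j$.

The regret is the average of the regrets in $d$ one-good markets, each of which has optimal profit at least $1/16$. Fix $c$, a good $j$, and all $D^i$ with $i\ne j$. Replace $D^j$ by its partner at cost $c_j$. By convexity of the KL divergence, the two resulting distributions of buyers have divergence at most $1/d$ times the bound in Lemma 4.2.

If $m$ is below a small constant times the stated bound, Lemma 4.1 shows that the average regret in market $j$ is at least $\eta/128>\epsilon$. Averaging over $j$, $c$ and the other distributions completes the proof. ∎

### 4.3 Negative Result Beyond Gross Substitutes

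Outside gross substitutes, a single pair of distributions is hard for a whole cube of costs.

**Theorem 4.5.** *Let $w$ be a valuation that is not gross substitutes. There are a cube $C\subset(0,1)^d$ of positive side length and a constant $K_w>0$ with the following property. For every $m\ge1$, there are two distributions, supported on $w$ and $d$ single-good buyers, on which every $m$-sample strategy has average expected regret at least $K_w/\sqrt m$ at every $c\in C$.*

We build the instance around a price at which $w$ gives up two goods at once. Appendix B shows that such a price exists.

**Lemma 4.6.** *If $w$ is not gross substitutes, there is $p^\circ\in(0,1)^d$ at which $w$ demands exactly two bundles $X$ and $Y$, with $|X\setminus Y|\ge2$.*

*Proof of Theorem 4.5.* Let $A=X\setminus Y$, and fix distinct goods $a,b\in A$.

*The costs.* Consider a cost vector with $c_a=p^\circ_a/2$ and every other $c_j$ just below $p^\circ_j$. All margins at $p^\circ$ are then positive, and $X$ is more profitable than $Y$. So there are a cube $C$ and a number $\gamma\in(0,1)$ such that, for all $c\in C$,
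$$p_j^\circ-c_j\ge\gamma\ \text{ for all }j,\qquad(p^\circ-c)(X)-(p^\circ-c)(Y)\ge\gamma.\tag{4}$$
Decrease $\gamma$ so that, whenever $\|p-p^\circ\|_\infty\le\gamma$, we have $p\in(0,1)^d$ and $w$ demands no bundle other than $X$ or $Y$.

*The distributions.* Set
$$\lambda=\frac{\gamma}{4d},\qquad\tau=\frac{\lambda\gamma}{2},\qquad\omega=\frac{1-\lambda}{d},\qquad\zeta=\frac1{4\sqrt m},\qquad u=p^\circ+\tau e_a.$$
The buyer has valuation $w$ with probability $\lambda$. With probability $\omega_j$, she wants only good $j$ and values it at $u_j$. Under $D_a$ we take $\omega_a=\omega(1-\zeta)$, $\omega_b=\omega(1+\zeta)$, and $\omega_j=\omega$ for the other goods. Under $D_b$ we exchange $\omega_a$ and $\omega_b$.

Every $\omega_j$ is at least $\omega/2\ge1/(4d)$. Since $\omega\le1/2$, the $\chi^2$ bound gives
$$D_{KL}(D_a\|D_b)\le\frac{2(2\omega\zeta)^2}{\omega/2}\le8\zeta^2=\frac1{2m}.$$

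*The profit function.* Fix $c\in C$ and $i\in\{a,b\}$, and work under $D_i$. At prices $u$, every single-good buyer pays her full value and $w$ buys $Y$. Write an arbitrary price vector as $p=u-\delta$. There are three cases.

1. Suppose $\delta\notin[0,\gamma]^d$. No single-good buyer yields more profit than at $u$. One of them yields at least $\gamma$ less, because she either leaves or receives a discount greater than $\gamma$. The profit from $w$ is nonnegative at $u$ and is never more than $1$. So $\pi_c(p)\le\pi_c(u)-\gamma/(4d)+\lambda=\pi_c(u)$.

2. Suppose $\delta\in[0,\gamma]^d$ and $w$ buys $Y$. Sales are unchanged and prices are no higher, so $\pi_c(p)\le\pi_c(u)$.

3. Suppose $\delta\in[0,\gamma]^d$ and $w$ buys $X$. Her utility for $X$ minus her utility for $Y$ is $\delta(A)-\delta(Y\setminus X)-\tau$, so $\delta(A)\ge\tau$. With $\Gamma=(u-c)(X)-(u-c)(Y)\ge\gamma$, the profit is
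$$\pi_c(p)=\pi_c(u)+\lambda\Gamma-\sum_j\omega_j\delta_j-\lambda\delta(X).\tag{5}$$

At $\delta=\tau e_i$, the buyer $w$ is indifferent between $X$ and $Y$. Their price difference is the same as at $p^\circ$, so by (4) she takes $X$. Equation (5) gives
$$\pi_c(u-\tau e_i)\ge\pi_c(u)+\lambda\gamma-\tau=\pi_c(u)+\tau.$$

*Disjointness.* Let $\xi=\omega\zeta\tau/2<\tau$. A price vector with regret less than $\xi$ must fall in case 3. Compare it with $u-\tau e_i$ using (5). Since $\delta(A)\ge\tau$, and $\omega_j-\omega_i\ge\omega\zeta$ for $j\ne i$,
$$\xi>\sum_{j\in A}(\omega_j+\lambda)\delta_j-(\omega_i+\lambda)\tau\ge\omega\zeta\,\delta(A\setminus\{i\}).$$
Thus $\delta(A\setminus\{i\})<\tau/2$. If this held for both $i=a$ and $i=b$, we would have $\delta(A)<\tau$, contrary to case 3.

Lemma 4.1 now gives average regret at least $\xi/4=\omega\tau/(32\sqrt m)$. Both $\omega$ and $\tau$ depend only on $w$. ∎

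*Proof of Theorem 1.1.* If every valuation in $\mathcal V$ is gross substitutes, combine Theorems 3.4 and 4.4.

Otherwise, apply Theorem 4.5 to some $w\in\mathcal V$ that is not. The uniform distribution on $C$ is $\sigma$-smooth whenever $\sigma$ is at most the side length of $C$. So $\Omega(\epsilon^{-2})$ samples are necessary.

For the matching upper bound, maximize empirical profit over all of $[0,1]^d$. Profits lie in $[-d,1]$, so Lemma 2.2 with the constant function $G=d+1$ gives expected regret $O_d(m^{-1/2})$. ∎

## A Missing Proofs from Section 2

*Proof of Lemma 2.3.* Let $Z(c,r)$ be the largest absolute difference between the sample mean and the expectation of $f_p-f_{p^*}$, over $p\in N_c(r)$. Apply Lemma 2.2 at each cost and average over $c$ to get
$$\mathbf EZ(c,r)^2=O\Big(\frac{AL\sqrt r}{m}+\frac{B^2L^2}{m^2}\Big).$$

The empirical price does at least as well as $p^*$ on the samples. So if its regret lies in $(r/2,r]$, then $Z(c,r)>r/2$. By Markov's inequality, this event has probability at most $4\mathbf EZ(c,r)^2/r^2$.

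For any $r_0>0$, the expected regret is therefore at most
$$r_0+\sum_{i\ge1}\frac{4\,\mathbf EZ(c,2^ir_0)^2}{2^ir_0}=O\Big(r_0+\frac{AL}{m\sqrt{r_0}}+\frac{B^2L^2}{m^2r_0}\Big).$$
With $r_0=(AL/m)^{2/3}+BL/m$, each term is $O(r_0)$. ∎

## B Missing Proofs from Section 4

*Proof of Lemma 4.6.* By Lemma 2.1, there are prices at which some bundle $X$ is not demanded, although no swap improves it.

Consider the polyhedron of all $p\in\mathbb R^d$ at which $X$ is demanded. It has one defining inequality for each other bundle. It has nonempty interior, as one sees by making prices very negative in $X$ and very large outside $X$. The swap inequalities alone do not define it. Hence one of its facets comes from a bundle $Y$ that is not a swap away from $X$.

The hyperplane on which $X$ ties with a bundle $Z$ has a normal with support $X\triangle Z$. These hyperplanes are therefore distinct. The one for $Y$ is not a coordinate hyperplane, since $|X\triangle Y|\ge2$. So at a generic point of the facet, exactly $X$ and $Y$ are demanded and no price is zero. Exchanging the two names if necessary, we have $|X\setminus Y|\ge2$.

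We next make all prices positive. Let $M$ be the set of goods with negative prices. By monotonicity, $M\subseteq X\cap Y$. Raise these prices to zero. This shifts the utilities of all supersets of $M$ equally, and adding $M$ to a bundle cannot lower its utility. So $X$ and $Y$ remain demanded, and every demanded bundle lies in one of the families
$$\{Z:Z\cup M=X\},\qquad\{Z:Z\cup M=Y\}.$$

Give the goods in $M$ small generic positive prices, so that the two families have unique best bundles $X'$ and $Y'$. Then adjust the price of one good in $X\setminus Y$ slightly, so that $X'$ and $Y'$ tie. This adjustment does not change the order within either family. By continuity, exactly $X'$ and $Y'$ are now demanded. All prices are positive, and $X'\setminus Y'\supseteq X\setminus Y$.

Finally, choose $t$ with $w([d])<t<1$, and lower every price above $t$ to $t$. A bundle containing such a good has negative utility both before and after the change. So the demanded bundles stay the same, and the prices now lie in $(0,1)^d$. ∎
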